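\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Or}{\mathcal{O}}

\title{Exponential lower bounds for the local Vandermonde ansatz\\ in the Fermi gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether Vandermonde products can replace Slater determinants in approximating anti-symmetric wavefunctions. For the ideal and the weakly interacting Fermi gas in dimension $d\ge2$, we prove that they cannot when the backflow has finite range. Every product of few-body factors with such backflow has exponentially small weight on all states within a fixed relative distance of the free ground-state energy. Reaching this accuracy requires exponentially many terms, exponentially large cancellation, or an extensive number of bits of pooled features. For any fixed number of terms, the fixed-node error is extensive as well. The bounds are unconditional and do not restrict the depth, size or regularity of the local networks.
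\end{abstract}

\section{Introduction}

This paper concerns the cost of approximating anti-symmetric functions without computing a general determinant. A function of $X=(\vx_1,\ldots,\vx_N)$, with $\vx_i\in\RR^d$, is \textbf{anti-symmetric} if it changes sign whenever two particles are exchanged. The usual way to enforce this is a Slater determinant $\det[\phi_i(\vx_j)]$, which takes $\Or(N^3)$ operations. A cheaper way, at $\Or(N^2)$ operations per term, is the \textbf{Vandermonde ansatz}
\begin{equation}\label{eq:ansatz}
f(X)=\sum_{k=1}^K U^k(X)\prod_{i<j}\bigl(y^k_i(X)-y^k_j(X)\bigr).
\end{equation}
Here $U^k$ is symmetric, and the backflow $Y^k=(y^k_1,\ldots,y^k_N)$ is permutation equivariant.

The main application is variational Monte Carlo for fermions, where products of pair functions have been combined with neural networks \cite{HZE,Pang}. Han, Li, Lin, Lu, Zhang and Zhang \cite{Han} proved that \eqref{eq:ansatz} is universal, using a table whose size grows at least exponentially with $N$. They raised the question of whether this ansatz, or a variant, can be accurate and efficient at once. The first test is the ideal Fermi gas, which a single Slater determinant solves exactly. For $d=1$ that determinant is itself a Vandermonde product.

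Later work has greatly reduced the number of terms. It suffices to take $K=dN+1$ for continuous functions \cite{Ye,Fu}, and Carleo and Rossi \cite{CR} showed that one complex term suffices in the energy norm when $d\le3$. These results place no restriction on the symmetric factor, which must then rebuild the nodal structure of the target. Quantifying that task as $N$ grows is posed as an open problem in \cite{CR}. The known lower bounds are of a different kind. A single real Vandermonde product has too many nodal domains to be exact for small atoms \cite{Sort}, and dimension counts limit exact representation by polynomial backflow determinants \cite{HLL}. Wang \cite{Wang} bounds the overlap of certain additive networks with spin states. The closest result is that of Zweig and Bruna \cite{ZB}, which goes in the opposite direction: a suitably constructed Jastrow-type function needs exponentially many Slater determinants.

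Our aim is a lower bound for \eqref{eq:ansatz} on the Fermi gas, at a fixed error in the energy per particle. Let $\Omega=(\RR/L\ZZ)^d$, where $N=\rho L^d$ and $\rho$ is $(2\pi)^{-d}$ times the volume of the unit ball. In these units the Fermi momentum tends to $1$. Let $H_0=-\sum_i\Delta_i$ act on the anti-symmetric functions in $L^2(\Omega^N)$. Its ground-state energy is $E_N=(\frac{d}{d+2}+o(1))N$. We write $P_\eta$ for the orthogonal projection of $L^2(\Omega^N)$ onto the span of the anti-symmetric eigenfunctions with energy at most $E_N+\eta N$.

\begin{definition}
Let $b\ge2$ be an integer and $R\ge0$. A measurable function $h:\Omega^N\to\CC$ is a \textbf{$(b,R)$-local term} if, for some set $I$ of at most $b$ indices, $h(X)$ is determined by the labels and positions of the particles within distance $R$ of $\{\vx_i:i\in I\}$. A \textbf{local product} is a finite product of local terms.

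A \textbf{$\kappa$-bit message} is a map $m=(m_1,\ldots,m_J):\Omega^N\to\ZZ^J$ with at most $2^\kappa$ values and the following property. On each level set of $(m_1,\ldots,m_{\alpha-1})$, the component $m_\alpha$ agrees with a finite sum of integer-valued local terms. A \textbf{local product with a $\kappa$-bit message} is a function that agrees with some local product on each level set of such an $m$.
\end{definition}

The particles indexed by $I$ may be arbitrarily far apart. Thus $\prod_{i<j}(y_i-y_j)$ is a $(2,R)$-local product whenever $y_i$ is computed from the $R$-neighborhood of $\vx_i$, for example by message passing with a cutoff. All complex pair products and all $b$-body Jastrow factors, of any range, are local products too. A message describes global pooling in fixed-point arithmetic, possibly in several rounds. It covers the symmetric factor $U=\phi(\sum_j g(\vx_j))$ of \cite{Han} with an arbitrary $\phi$, and the backflow may depend on the pooled features.

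\begin{theorem}[Weight of a local product at low energy]\label{thm:main}
Let $d\ge2$. There is $c=c(d,b,R)>0$ such that, for all sufficiently large $N$, every $(b,R)$-local product $\psi\in L^2(\Omega^N)$ with a $\kappa$-bit message satisfies
\[
\|P_c\psi\|\le 2^{\kappa/2}e^{-cN}\|\psi\|.
\]
Consequently, let $\Phi=\sum_{k=1}^K\psi_k$ be a normalized anti-symmetric sum of such functions, each with its own message. If $\langle\Phi,H_0\Phi\rangle\le E_N+cN/2$, then
\begin{equation}\label{eq:total}
\sum_{k=1}^K\|\psi_k\|\ge 2^{-(\kappa+1)/2}e^{cN}.
\end{equation}
\end{theorem}

\begin{theorem}[Fixed-node and fixed-phase error]\label{thm:node}
Let $d\ge2$ and $K\ge1$. There is $c=c(d,b,R,K)>0$ such that the following holds for all sufficiently large $N$. Let $\Phi=A\sum_{k=1}^K G_k$ be normalized and anti-symmetric, where the $G_k$ are $(b,R)$-local products and $A\ge0$ is any measurable function on $\Omega^N$. Then
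\[
\langle\Phi,H_0\Phi\rangle\ge E_N+cN .
\]
\end{theorem}

We make two remarks. First, each entry of the table in \cite{Han} is a $(2,0)$-local product, and different entries are orthogonal. By \eqref{eq:total}, a table of this kind must have exponential size already for the Fermi gas, however its entries are improved locally.

Second, the energy statements persist under weak interactions. Let $H=H_0+V$. Suppose that $V\ge-cN/6$, and that $\langle\Psi,V\Psi\rangle\le cN/6$ for some normalized ground state $\Psi$ of $H_0$. Any normalized state within $cN/6$ of the ground-state energy of $H$ then has $H_0$-energy at most $E_N+cN/2$. So \eqref{eq:total} and Theorem~\ref{thm:node} apply to it, each with its own $c$. This includes the Coulomb gas at high density, as explained in Section~\ref{sec:discussion}.

The main new step is in Section~\ref{sec:sea}. We show that pinning finitely many particles leaves a few distant particles in an almost pure state, whose sign depends on all of them jointly. Section~\ref{sec:low} shows that low-energy states contain a positive density of these patterns, up to an exponentially small weight. Theorems~\ref{thm:main} and~\ref{thm:node} are proved in Sections~\ref{sec:prod} and~\ref{sec:prod2}. Section~\ref{sec:discussion} discusses sharpness and limitations. Constants $C$ never depend on $N$.

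\section{The Fermi sea}\label{sec:sea}

Let $\cB\subset L^2(\RR^d)$ consist of the functions whose Fourier transform is supported in the closed unit ball. Its reproducing kernel is
\[
\cK(x,y)=(2\pi)^{-d}\int_{|k|\le1}e^{ik\cdot(x-y)}\,dk .
\]
For a finite set $Z$, let $\cK_Z$ be the reproducing kernel of $\{f\in\cB:f|_Z=0\}$. This is the Palm kernel of \cite{ST}. Distinct exponentials are linearly independent on the ball, so $\det\cK(Z,Z)>0$. For lists of points $Y,Y'$ of equal length, the Schur complement formula gives
\begin{equation}\label{eq:schur}
\det\cK(Z\cup Y,Z\cup Y')=\det\cK(Z,Z)\,\det\cK_Z(Y,Y').
\end{equation}
We first find an infinite set of pinned points that reduces $\cB$ to a weighted space of polynomials.

\begin{lemma}\label{lem:div}
Let $\nu>d/4$ be an integer, and let $n$ be the largest integer smaller than $2\nu-d/2$. Put $r_j=(j-\frac12)\pi$ and
\[
g(x)=\frac{\cos|x|}{\prod_{j=1}^{\nu}(|x|^2-r_j^2)},\qquad
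\Sigma=\{g=0\}=\bigcup_{j>\nu}\{|x|=r_j\}.
\]
The functions in $\cB$ that vanish on $\Sigma$ are exactly the products $gp$, where $p$ is a polynomial of degree at most $n$.
\end{lemma}

\begin{proof}
The function $g$ extends to an entire function of $z\cdot z$, $z\in\CC^d$. Since $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$, we have $|g(z)|\le Ce^{|\operatorname{Im}z|}$. For a nonzero polynomial $p$, the product $gp$ is in $L^2$ if and only if $\deg p<2\nu-d/2$. In that case $gp\in\cB$ by the Paley--Wiener--Schwartz theorem.

Conversely, let $f\in\cB$ vanish on $\Sigma$, and let $\xi$ be a real unit vector. The entire function $t\mapsto f(t\xi)$ is bounded by $Ce^{|\operatorname{Im}t|}$. It vanishes at the zeros of $g(t\xi)$, which are simple, so the quotient is entire. On the circles $|t|=j\pi$ we have $|\cos t|\ge C^{-1}e^{|\operatorname{Im}t|}$, and the quotient is $\Or(|t|^{2\nu})$ there. It is therefore a polynomial of degree at most $2\nu$. Since $\xi$ was arbitrary, the Taylor series of $f/g$ at the origin has no terms of higher degree. Thus $f=gp$ for a polynomial $p$, and $f\in L^2$ forces $\deg p\le n$.
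\end{proof}

Polynomial spaces are invariant under dilation, so anything we build from them can be spread beyond the range $R$. Fix integers $q\ge3$ and $M\ge1$. Put $r=Mq$, and let $\sigma$ be a permutation of $\{1,\ldots,r\}$ with $M$ cycles of length $q$. For $\omega\in\{0,1\}^r$ define the sign
\begin{equation}\label{eq:chi}
\chi(\omega)=\prod_{\text{cycles }S\text{ of }\sigma}\Bigl(1-2\prod_{j\in S}\omega_j\Bigr).
\end{equation}

\begin{lemma}\label{lem:cycle}
Let $d\ge2$. There exist $2r$ points $a_j^0,a_j^1$ at mutual distances greater than $2R+1$, nonzero real numbers $v_j(0),v_j(1)$, a constant $\gamma>0$, and finite sets $Z_1\subset Z_2\subset\cdots$ avoiding these points, such that
\[
\lim_{i\to\infty}\det\cK_{Z_i}(Y_\omega,Y_{\omega'})=\gamma\,v(\omega)v(\omega')
\qquad\text{for all }\omega,\omega'.
\]
Here $Y_\omega=(a_1^{\omega_1},\ldots,a_r^{\omega_r})$ and $v(\omega)=\chi(\omega)\prod_jv_j(\omega_j)$.
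\end{lemma}

\begin{proof}
Choose $\nu$ in Lemma~\ref{lem:div} so that $n\ge r-2$. We use the interpolation lattices of Chung and Yao \cite{CY}. Take real affine functions $\ell_1,\ldots,\ell_{n+d}$ such that any $d$ of them have exactly one common zero and any $d+1$ have none. For a set $J$ of $d$ indices, call the common zero $x_J$ a node, and put
\[
p_J=\prod_{i\notin J}\frac{\ell_i}{\ell_i(x_J)} .
\]
Then $p_J(x_{J'})=\delta_{JJ'}$. There are $\binom{n+d}{d}$ nodes, so the $p_J$ form a basis of the polynomials of degree at most $n$.

Let $J_0=\{r+1,\ldots,r+d-2\}$, which is empty for $d=2$. For $1\le j\le r$, put
\[
J_j=\{j,\sigma(j)\}\cup J_0,\qquad a_j^0=x_{J_j},\qquad p_j=p_{J_j}.
\]
The sets $J_j$ are distinct because $q\ge3$. Let $\Gamma_j$ be the line on which $\ell_i=0$ for all $i\in\{\sigma(j)\}\cup J_0$. Unless $i\in\{j,\sigma(j)\}$, the polynomial $p_i$ contains the factor $\ell_{\sigma(j)}$ and vanishes on $\Gamma_j$. The zeros of $p_j$ on $\Gamma_j$ are nodes.

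The ratio $p_{\sigma(j)}/p_j$ is a nonzero multiple of $\ell_j/\ell_{\sigma^2(j)}$, which is a nonconstant fractional linear function on $\Gamma_j$. Away from the nodes it takes all but finitely many real values. We may therefore choose points $a_j^1\in\Gamma_j$, none of them a node, such that the numbers $c_j=p_{\sigma(j)}(a_j^1)/p_j(a_j^1)$ satisfy
\[
(-1)^{q-1}\prod_{j\in S}c_j=-2\qquad\text{for every cycle }S.
\]
Row $j$ of the matrix $[p_i(a_j^{\omega_j})]_{j,i}$ equals $p_j(a_j^{\omega_j})\,(e_j+\omega_jc_je_{\sigma(j)})$. Hence
\begin{equation}\label{eq:cycle}
\det[p_i(a_j^{\omega_j})]=\chi(\omega)\prod_jp_j(a_j^{\omega_j}).
\end{equation}
The lines $\Gamma_j$ meet only at nodes, so the $2r$ points are distinct. Dilate the whole arrangement until their distances exceed $2R+1$. By avoiding countably many dilation factors, we also keep these points and all nodes off $\Sigma$. Equation \eqref{eq:cycle} is unchanged.

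Let $\Sigma'$ be the union of $\Sigma$ and all nodes other than $a_1^0,\ldots,a_r^0$. By Lemma~\ref{lem:div}, the functions in $\cB$ vanishing on $\Sigma'$ form the space $\mathcal V$ spanned by $gp_1,\ldots,gp_r$. Take increasing finite sets $Z_i\subset\Sigma'$ with dense union. The corresponding subspaces of $\cB$ decrease to $\mathcal V$. Their orthogonal projections converge strongly, so $\cK_{Z_i}$ converges pointwise to the reproducing kernel of $\mathcal V$. That kernel has rank $r$, and its $r\times r$ determinants factor. By \eqref{eq:cycle}, the claim holds with $v_j(\omega_j)=(gp_j)(a_j^{\omega_j})$, where $1/\gamma$ is the Gram determinant of the $gp_j$.
\end{proof}

We turn this into an observable. Fix $Z=Z_i$ and a small $\epsilon>0$. Center a cube $C_z$ of volume $\epsilon$ at each $z\in Z$, and a cube $D_j^\alpha$ of volume $\epsilon/v_j(\alpha)^2$ at each $a_j^\alpha$. For small $\epsilon$ all cubes are disjoint, and the $D_j^\alpha$ are more than $2R$ apart. Let $D$ be the union of all the cubes, and let $D_j=D_j^0\cup D_j^1$. A point $y_j\in D_j^\alpha$ carries the bit $\omega_j=\alpha$. Define unit vectors in $L^2(D_j)$ and $L^2(D_1\times\cdots\times D_r)$ by
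\[
u_j(y_j)=\frac{v_j(\omega_j)}{\sqrt{2\epsilon}},\qquad
\varphi(y_1,\ldots,y_r)=\chi(\omega)\prod_ju_j(y_j).
\]
Under the probability measure $u_j^2\,dy_j$, the bit $\omega_j$ is uniform.

For large $L$ we regard $D$ as a subset of $\Omega$. Let $E$ be the indicator of the event that each $C_z$ and each $D_j$ contains exactly one particle. On this event we call the particles in $D_1,\ldots,D_r$ the \emph{movers}. Fixing their labels, and the positions of all other particles, gives a \emph{fiber} $D_1\times\cdots\times D_r$. Let $Q\le E$ be the projection onto $\varphi$ on every fiber. Both $E$ and $Q$ act on $L^2(\Omega^N)$ and commute with permutations. On anti-symmetric functions they are given by number-conserving operators on the fermionic Fock space over $L^2(D)$.

The restriction $\cK_D$ of $\cK$ to $D$ has trace $\rho|D|=\Or(\epsilon)$. The infinite Fermi sea defines a state $\langle\cdot\rangle_0$ on this Fock space. In it, the eigenmodes of $\cK_D$ are occupied independently, with the eigenvalues as probabilities. This state obeys Wick's rule with covariance $\cK_D$. On the range of $E$, with the particles listed by region, its density matrix has kernel
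\begin{equation}\label{eq:janossy}
\det(1-\cK_D)\,\det\bigl[\mathcal L(x_a,x'_{a'})\bigr]_{a,a'},\qquad \mathcal L=\cK_D(1-\cK_D)^{-1}.
\end{equation}

\begin{proposition}\label{prop:pure}
For every $\delta>0$, one can choose $Z$ and $\epsilon$ so that $\langle Q\rangle_0>(1-\delta)\langle E\rangle_0$.
\end{proposition}

\begin{proof}
Fix $Z$ and let $\epsilon\to0$. Then $\det(1-\cK_D)\to1$, and $\mathcal L(x,x')=\cK(x,x')+\Or(\epsilon)$ uniformly. Integrating \eqref{eq:janossy} and using \eqref{eq:schur}, we obtain
\begin{align*}
\frac{\langle E\rangle_0}{\epsilon^{|Z|+r}\det\cK(Z,Z)}&\to\sum_\omega\frac{\det\cK_Z(Y_\omega,Y_\omega)}{v(\omega)^2},\\
\frac{\langle Q\rangle_0}{\epsilon^{|Z|+r}\det\cK(Z,Z)}&\to2^{-r}\sum_{\omega,\omega'}\frac{\det\cK_Z(Y_\omega,Y_{\omega'})}{v(\omega)v(\omega')}.
\end{align*}
By Lemma~\ref{lem:cycle}, both right-hand sides tend to $2^r\gamma>0$ along $Z=Z_i$. Choose $i$ large and then $\epsilon$ small.
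\end{proof}

The event $E$ is rare, but its probability does not depend on $N$.

\section{Low-energy states}\label{sec:low}

Put $\ell=\operatorname{diam}D+2R+1$ and $\LL=\ell\{0,\ldots,\lfloor L/\ell\rfloor-1\}^d$. The translates $D+t$, $t\in\LL$, are more than $2R$ apart, and $|\LL|/N$ tends to a positive constant. For an operator $T$ on the Fock space over $L^2(D)$, let $T_t$ denote its translate, and put $\cT=\sum_{t\in\LL}T_t$.

\begin{proposition}\label{prop:conc}
Let $T$ be bounded, self-adjoint and number-conserving, with $\langle T\rangle_0>0$. There exist $s\in(0,\frac12]$ and $\eta,c'>0$ such that $\|e^{-s\cT}P_\eta\|\le e^{-c'N}$ for all sufficiently large $N$.
\end{proposition}

\begin{proof}
The range of $P_\eta$ has an orthonormal basis of plane-wave Slater determinants $\Psi_\Lambda$, indexed by sets $\Lambda$ of $N$ momenta in $(2\pi/L)\ZZ^d$. We count these determinants, and then bound each one by exponential tilting, as in Herbst's argument \cite{Ledoux}.

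\emph{Counting.} Let $\Lambda_0$ be the set of momenta with $|k|\le1$, so that $|\Lambda_0|=N+o(N)$. For fixed $\eta\in(0,1)$ and large $N$, each admissible $\Lambda$ satisfies
\[
\sum_{k\in\Lambda\triangle\Lambda_0}\bigl||k|^2-1\bigr|
=\sum_{k\in\Lambda}(|k|^2-1)-\sum_{k\in\Lambda_0}(|k|^2-1)\le2\eta N .
\]
Comparing a Riemann sum with its integral, we find that the number of admissible sets is at most
\begin{equation}\label{eq:count}
e^{2\sqrt\eta N}\prod_k\Bigl(1+e^{-||k|^2-1|/\sqrt\eta}\Bigr)\le e^{C\sqrt\eta N}.
\end{equation}
Treating the shell $||k|^2-1|<\sqrt\eta$ separately also gives $|\Lambda\triangle\Lambda_0|\le C\sqrt\eta N$. Let $\Pi$ be the one-particle projection onto the momenta in $\Lambda$. It is translation invariant, and
\begin{equation}\label{eq:kernel}
\Pi(x,x)=\rho,\qquad \sup_{x,y\in D}|\Pi(x,y)-\cK(x,y)|\le C\sqrt\eta+o(1).
\end{equation}
In these bounds $C$ is independent of $\eta$.

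\emph{Tilting.} Fix $t_0\in\LL$ and $0\le s\le\frac12$. Put $\cT'=\cT-T_{t_0}$, and let $\Xi$ be the normalization of $e^{-s\cT'}\Psi_\Lambda$. Let $a^\sharp(f)$ be an annihilation or a creation operator, and let $f_t$ be the restriction of $f$ to $D+t$. Then
\[
B:=a^\sharp(f)-e^{-s\cT'}a^\sharp(f)e^{s\cT'}=\sum_{t\ne t_0}B_t,\qquad
B_t=a^\sharp(f_t)-e^{-sT_t}a^\sharp(f_t)e^{sT_t},
\]
and $\|B_t\|\le Cs\|f_t\|$. The $B_t$ are odd operators on disjoint regions, so $B_t$ anticommutes with $B_{t'}^*$ for $t\neq t'$. Therefore
\[
\|B\|^2\le\|B^*B+BB^*\|\le2\sum_{t\neq t_0}\|B_t\|^2\le Cs^2\sum_{t\ne t_0}\|f_t\|^2 .
\]
If $a^\sharp(f)\Psi_\Lambda=0$, then $a^\sharp(f)\Xi=B\Xi$. For $w$ supported in $D+t_0$, both $a((1-\Pi)w)$ and $a^*(\Pi w)$ annihilate $\Psi_\Lambda$, and $(1-\Pi)w=-\Pi w$ outside $D+t_0$. We conclude that
\begin{equation}\label{eq:small}
\|a((1-\Pi)w)\Xi\|+\|a^*(\Pi w)\Xi\|\le Cs\|\Pi w\|,
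\qquad \|a(w)\Xi\|\le C\|\Pi w\|.
\end{equation}

\emph{Local comparison.} We claim that $\langle\Xi,T_{t_0}\Xi\rangle$ is arbitrarily close to $\langle T\rangle_0$ when $s,\eta$ are small and $N$ is large, uniformly in $\Lambda$ and $t_0$. Identify $D+t_0$ with $D$, and let $w_1,w_2,\ldots$ be an orthonormal eigenbasis of $\cK_D$. Let $\Theta$ project onto the states in which all modes $w_i$ with $i>J$ are empty. By \eqref{eq:small},
\[
\langle\Xi,(1-\Theta)\Xi\rangle\le\sum_{i>J}\|a(w_i)\Xi\|^2
\le C\Bigl(\rho|D|-\sum_{i\le J}\langle w_i,\Pi w_i\rangle\Bigr).
\]
By \eqref{eq:kernel}, this is small if we first take $J$ large, and then $\eta$ small and $N$ large. The number $\langle1-\Theta\rangle_0$ is also small for large $J$.

We can write $\Theta T\Theta=\Theta T^{(J)}\Theta$, where $T^{(J)}$ is a polynomial in the operators $a(w_i),a^*(w_i)$, $i\le J$, and $\|T^{(J)}\|\le\|T\|$. In any state, the expectations of $T$ and $T^{(J)}$ differ by at most $4\|T\|\langle1-\Theta\rangle^{1/2}$. It therefore suffices to prove the claim for one monomial in these operators.

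Split each $w_i$ as $\Pi w_i+(1-\Pi)w_i$. Use the anticommutation relations to move every $a((1-\Pi)w_i)$ and $a^*(\Pi w_i)$ to the right. The result is a scalar plus finitely many terms, each ending with one of these operators or beginning with the adjoint of one. By \eqref{eq:small}, those terms have expectation $\Or(s)$ in $\Xi$. The scalar is the value given by Wick's rule with covariance $\langle w_i,\Pi w_j\rangle$. By \eqref{eq:kernel} it is close to the value in $\langle\cdot\rangle_0$, which proves the claim.

\emph{Conclusion.} The normalization of $e^{-s\cT}\Psi_\Lambda$ is within $Cs$ of $\Xi$. Hence there are $s_0\in(0,\frac12]$ and $\eta_0>0$ such that, for $s\le s_0$, $\eta\le\eta_0$ and large $N$,
\[
\frac{d}{ds}\log\|e^{-s\cT}\Psi_\Lambda\|
=-\sum_{t\in\LL}\frac{\langle e^{-s\cT}\Psi_\Lambda,T_t\,e^{-s\cT}\Psi_\Lambda\rangle}{\|e^{-s\cT}\Psi_\Lambda\|^2}
\le-\tfrac12|\LL|\langle T\rangle_0 .
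\]
Integrating and using \eqref{eq:count}, we get
\[
\|e^{-s_0\cT}P_\eta\|^2\le\sum_\Lambda\|e^{-s_0\cT}\Psi_\Lambda\|^2
\le\exp\bigl(C\sqrt\eta N-s_0|\LL|\langle T\rangle_0\bigr).
\]
It remains to decrease $\eta$ with $s_0$ fixed.
\end{proof}

\section{Local products}\label{sec:prod}

In this section we prove Theorem~\ref{thm:main}. We take $M=1$ and $r=q=b+1$.

Let $S\subset\LL$, and consider a joint fiber of the events $E_t$, $t\in S$. Its variables are the positions $y_{t,j}\in D_j+t$ of the movers. A ball of radius $R$ around a fixed particle meets at most one mover cube, and a ball of radius $R$ around a mover contains no other mover. This gives the only consequence of locality that we need:
\begin{equation}\label{eq:local}
\text{on a fiber, every local term depends on at most $b$ movers.}
\end{equation}
Group the variables into $q$ blocks $y_j=(y_{t,j})_{t\in S}$. Call a function \emph{split} if it has the form $G_1\cdots G_q$, with $G_j$ independent of block $j$. By \eqref{eq:local}, local products are split. Let $\EE$ denote expectation under the product of the measures $u_j^2\,dy_{t,j}$, and put
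\[
\chi_S=\prod_{t\in S}\chi(\omega_t),\qquad \beta=(1-2^{1-q})^{2^{-q}}\in(0,1).
\]

\begin{lemma}\label{lem:corr}
Let $G$ be split, and let $w$ be the indicator of a level set of a message. If $F=wG$ is square integrable, then $|\EE\,\chi_SF|^2\le\beta^{|S|}\,\EE|F|^2$.
\end{lemma}

\begin{proof}
For bounded factors we use the argument of Babai, Nisan and Szegedy \cite{BNS}. Suppose $|G_j|\le1$ for all $j$. Applying the Cauchy--Schwarz inequality once for each block removes the factors and doubles the variables. This yields
\begin{equation}\label{eq:bns}
|\EE\,\chi_SG|^{2^q}\le\EE\prod_{\alpha\in\{0,1\}^q}\chi_S(y_1^{\alpha_1},\ldots,y_q^{\alpha_q})=(1-2^{1-q})^{|S|},
\end{equation}
where $y_j^0,y_j^1$ are independent copies of $y_j$. The equality holds because the product of signs belonging to one $t$ is $-1$ exactly when all $q$ pairs of bits differ.

A level set of a message has the form $\{h_1=\mu_1,\ldots,h_J=\mu_J\}$, where each $h_\alpha$ is a sum of integer-valued local terms. Hence
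\[
w=\int_{[0,1]^J}\exp\Bigl(2\pi i\sum_\alpha\tau_\alpha(h_\alpha-\mu_\alpha)\Bigr)\,d\tau
\]
is an average of split functions whose factors have modulus one.

Now let $G$ be an arbitrary split function, and let $\lambda>0$. We have $\operatorname{sech}x=\int e^{i\tau x}\,d\nu(\tau)$ for the probability measure $d\nu=\frac12\operatorname{sech}(\pi\tau/2)\,d\tau$. Taking $x=\log(|G|/\lambda)$ gives
\[
\frac{F}{1+|F|^2/\lambda^2}=\frac{\lambda w}{2}\int\lambda^{-i\tau}\prod_{j=1}^q G_j|G_j|^{i\tau-1}\,d\nu(\tau),
\]
where a factor is read as zero when $G_j=0$. The right-hand side is $\lambda/2$ times an average of functions covered by \eqref{eq:bns}. The left-hand side differs from $F$ by at most $|F|^2/(2\lambda)$. Therefore
\[
|\EE\,\chi_SF|\le\frac\lambda2\beta^{|S|}+\frac{\EE|F|^2}{2\lambda},
\]
and optimizing over $\lambda$ proves the lemma.
\end{proof}

Let $\psi$ be as in Theorem~\ref{thm:main}, and let $\psi_\mu$ be its restriction to the level set $\{m=\mu\}$. On each fiber, apply Lemma~\ref{lem:corr} to $F=\psi_\mu/\prod_{t,j}u_j(y_{t,j}-t)$. Here $\EE\,\chi_SF$ is the inner product of $\varphi^{\otimes S}$ with $\psi_\mu$, and $\EE|F|^2$ is the squared norm of $\psi_\mu$ on the fiber. Write $Q_S=\prod_{t\in S}Q_t$ and $E_S=\prod_{t\in S}E_t$. Integration over the fibers gives
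\begin{equation}\label{eq:QS}
\|Q_SW\psi_\mu\|^2\le\beta^{|S|}\|E_SW\psi_\mu\|^2
\end{equation}
whenever $W$ is a product of indicators $E_t$ or $1-E_t$ with $t\notin S$. Indeed, such a $W$ is constant on each fiber.

Define $T$ by
\[
e^T=(1-E)+(1-\sqrt\beta)(E-Q)+\beta^{-1/2}Q .
\]
Then $T$ is a positive multiple of $Q$ minus a positive multiple of $E-Q$, with coefficients depending only on $q$. By Proposition~\ref{prop:pure}, we can choose $D$ so that $\langle T\rangle_0>0$.

All the projections $E_t,Q_t$ commute, and $e^{T_t}\le(1-E_t)+(1-\sqrt\beta)E_t+\beta^{-1/2}Q_t$. For $S'\subset\LL$, let $W_{S'}=E_{S'}\prod_{t\notin S'}(1-E_t)$. These indicators sum to one. Expanding the product over $t$ and applying \eqref{eq:QS}, we obtain
\[
\langle\psi_\mu,e^{\cT}\psi_\mu\rangle
\le\sum_{S'\subset\LL}\ \sum_{S\subset S'}(1-\sqrt\beta)^{|S'\setminus S|}\beta^{|S|/2}\,\|W_{S'}\psi_\mu\|^2=\|\psi_\mu\|^2 .
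\]
By Jensen's inequality, $\|e^{s\cT}\psi_\mu\|\le\|\psi_\mu\|$ for $0\le s\le\frac12$. With $s,\eta,c'$ from Proposition~\ref{prop:conc},
\[
\|P_\eta\psi\|\le\|P_\eta e^{-s\cT}\|\sum_\mu\|e^{s\cT}\psi_\mu\|
\le e^{-c'N}\sum_\mu\|\psi_\mu\|\le2^{\kappa/2}e^{-c'N}\|\psi\| .
\]
This is the first assertion, with $c=\min(\eta,c')$. If $\Phi$ has energy at most $E_N+cN/2$, Markov's inequality gives $\|P_c\Phi\|^2\ge\frac12$, and \eqref{eq:total} follows from the triangle inequality. Theorem~\ref{thm:main} is proved.

\section{Local products, revisited}\label{sec:prod2}

We now prove Theorem~\ref{thm:node}. The amplitude is unrestricted and the terms may cancel to any order, so we argue with signs alone. Let $\mathcal G$ be the class of functions of bits that are sums of $K$ products, with each factor depending on at most $b$ bits. The next lemma counts subfunctions in the manner of Nechiporuk \cite{Nech}.

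\begin{lemma}\label{lem:sign}
Let $q=b+2$ and $M=\binom nq$, with $n$ sufficiently large in terms of $b$ and $K$. No $f\in\mathcal G$ on $\{0,1\}^{Mq}$ satisfies $\chi\operatorname{Re}f>0$ everywhere.
\end{lemma}

\begin{proof}
Suppose that $f$ does. Index the cycles in \eqref{eq:chi} by the $q$-element subsets $I$ of $\{1,\ldots,n\}$, and choose a family $\mathcal F$ of such subsets. Substitute the bits $(z_i)_{i\in I}$ into cycle $I$ when $I\in\mathcal F$, and substitute zeros otherwise. The result is a function of $z\in\{0,1\}^n$ in $\mathcal G$. Its real part has sign
\[
(-1)^{\sum_{I\in\mathcal F}\prod_{i\in I}z_i}.
\]
Distinct multilinear polynomials over $\mathbb F_2$ define distinct functions, so we obtain $2^M$ sign patterns.

On the other hand, a function of $n$ bits in $\mathcal G$ is specified by $K\binom nb$ tables of $2^b$ complex numbers. That makes $\nu=2^{b+1}K\binom nb$ real parameters, and the real parts of its $2^n$ values are polynomials of degree at most $\nu$ in them. Warren's theorem \cite{Warren} states that $m\ge\nu$ real polynomials of degree at most $\Delta$ in $\nu$ variables have at most $(4e\Delta m/\nu)^\nu$ strict sign patterns. Hence $M\le\nu(n+4)=\Or(n^{b+1})$, which fails for large $n$.
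\end{proof}

Fix these $q$ and $M$, and put $r=Mq$. Let $\mathcal C\subset\CC^{2^r}$ be the closure of the set of pointwise products $af$, with $a\ge0$ and $f\in\mathcal G$. It is invariant under complex scalars, and $\chi\notin\mathcal C$ by Lemma~\ref{lem:sign}. By compactness there is $\theta\in(0,1)$, depending only on $b$ and $K$, such that
\begin{equation}\label{eq:cone}
\Bigl|2^{-r}\sum_\omega\chi(\omega)f(\omega)\Bigr|^2\le\theta\,2^{-r}\sum_\omega|f(\omega)|^2
\qquad\text{for all }f\in\mathcal C.
\end{equation}
Use Proposition~\ref{prop:pure} to choose $D$ so that $T=Q-\theta E$ satisfies $\langle T\rangle_0>0$.

Let $\Phi$ be as in Theorem~\ref{thm:node}. On a fiber of $E$, put $F=\Phi/\prod_ju_j$. Choose independent uniform points $y_j^\alpha\in D_j^\alpha$. By \eqref{eq:local}, the vector $f(\omega)=F(y_1^{\omega_1},\ldots,y_r^{\omega_r})$ belongs to $\mathcal C$. Average \eqref{eq:cone} over the points and apply the Cauchy--Schwarz inequality. This gives $|\langle\varphi,\Phi\rangle|^2\le\theta\|\Phi\|^2$ on the fiber. The same holds for every translate, so
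\begin{equation}\label{eq:neg}
\langle\Phi,\cT\Phi\rangle\le0 .
\end{equation}

In contrast, Proposition~\ref{prop:conc} and Jensen's inequality give $\langle\Xi,\cT\Xi\rangle\ge c'N\|\Xi\|^2$ for every $\Xi$ in the range of $P_\eta$. If $\Phi$ had energy at most $E_N+cN$, then $\|\Phi-P_\eta\Phi\|^2\le c/\eta$. Since $\|\cT\|\le CN$, we would have
\[
\langle\Phi,\cT\Phi\rangle\ge c'N(1-c/\eta)-2CN\sqrt{c/\eta}.
\]
For small $c$ this contradicts \eqref{eq:neg}. Theorem~\ref{thm:node} is proved.

\section{Practical considerations and discussion}\label{sec:discussion}

We have shown that one Slater determinant is exponentially more economical than the local Vandermonde ansatz for the Fermi gas. The hypothesis $d\ge2$ is necessary. For $d=1$ and odd $N$, the ground state is the pair product $\prod_{i<j}\sin(\pi(x_i-x_j)/L)$. The proof uses the dimension only in Lemma~\ref{lem:cycle}, where it needs a closed polygon of distinct lines. The dependence of $c$ on $R$ and the linear exponent in \eqref{eq:total} are necessary too, as the standard box construction shows.

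\begin{proposition}
Let $d\ge2$ and $\eta>0$. There are $R$ and $C$ such that, for large $N$, the energy is at most $E_N+\eta N$ for normalized anti-symmetric functions of both of the following kinds: a single $(2,R)$-local product, and a sum of $(2,0)$-local products with total norm at most $e^{CN}$.
\end{proposition}

\begin{proof}
Divide $\Omega$ into equal cubes whose side tends to a large constant, and distribute the particles as evenly as possible. By Weyl's law, the anti-symmetrized product of the Dirichlet ground states of the cubes has energy at most $E_N+\eta N/2$. Order points by cube, and within a cube by first coordinate. Almost everywhere, the state is a constant times the sign of the sorting permutation times one factor per cube. Each factor vanishes unless its cube has the prescribed number of particles. The sign is a pair product, and the factor of a cube can be attached to the first particle in it. An empty cube forces another to be overfull, so it needs no factor. This gives a $(2,R)$-local product.

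For the second statement, note that the collision set has codimension $d\ge2$ and hence zero capacity. By a partition of unity and tensor-product approximation, each cube state can be approximated in $H^1_0$ by a finite sum of Slater determinants with disjointly supported orbitals. Expanding the product over cubes gives total norm at most $e^{CN}$. Each term is a multiple of
\[
\prod_i\phi(\vx_i)\prod_{i<j}\operatorname{sgn}\bigl(\iota(\vx_j)-\iota(\vx_i)\bigr),
\]
where $\phi$ is the sum of its orbitals and $\iota(x)$ is the index of the support containing $x$. This is a $(2,0)$-local product.
\end{proof}

The conditions on $V$ in the introduction hold in two standard cases. For the periodization of an integrable pair potential $v\ge0$, we have $V\ge0$, and a plane-wave determinant gives $\langle V\rangle\le\frac12\rho N\int v$. So it suffices that $\int v$ be small. For the electron gas in $d=3$, the pair potential has Fourier coefficients $4\pi\lambda/|k|^2$ for $k\ne0$ and mean zero, with $\lambda$ proportional to $r_s$. A plane-wave determinant gives $\langle V\rangle\le0$. Splitting the potential into a Yukawa potential minus its mean and a bounded function of positive type gives $V\ge-C\lambda N$. The energy bounds therefore hold for all sufficiently small $r_s$, independently of $N$.

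The results have limits. The constant $c$ comes from a rare event and from limiting arguments. We have not estimated it, and the value produced by the proof should be expected to be very small. Its true decay with $R$ is open, and it determines how large a cutoff a given accuracy requires. Theorem~\ref{thm:main} bounds the total norm of the terms. It does not exclude a growing but moderate number of terms that cancel over an extensive number of digits, just as a bound on stabilizer extent does not bound stabilizer rank from below \cite{Bravyi}. The theorems also do not cover all-to-all attention, in which every particle receives its own long-range signal.

For the design of trial functions, the results locate a cost that the universality theorems \cite{Han,Ye,Fu,CR} leave inside the symmetric factor. With finite-range backflow, a subexponential number of terms and subexponential cancellation, that factor must read an extensive number of pooled bits. With $\Or(\log N)$ bits per feature, this means at least a constant multiple of $N/\log N$ features, even at a fixed error per particle. For a fixed number of local products, Theorem~\ref{thm:node} shows that neither a more expressive positive Jastrow factor nor fixed-node diffusion Monte Carlo can remove the extensive error.

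\end{document}
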